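# Simulating Quantum Membership Queries via Reduction to I.I.D. Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum learner may ask membership queries in superposition. The known general limits on how many queries this can save grow with the size of the concept class or of its domain. They are therefore vacuous for infinite classes, however easily those classes are learned from examples. We determine the largest possible saving in terms of the VC dimension $d$. Any function of the target, including its identity, that can be computed with $Q$ quantum queries can be computed with $O(dQ^2)$ randomized or $O(dQ^2\log(Q+1))$ deterministic queries. Both bounds are optimal up to constant factors, already for exact learning (the second for $d\ge14$). In particular, the Atıcı–Servedio conjecture, recently refuted in general, holds for classes of bounded VC dimension. The upper bounds come from a black-box reduction that reconstructs the states of the quantum algorithm by calling an i.i.d. learner on the query distributions of its own approximations.

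## 1 Introduction

In learning with membership queries, a learner asks for the labels that an unknown concept $c\in C\subseteq\{0,1\}^X$ assigns to points of its choice (Angluin, 1988). Let $D$, $R$ and $Q$ be the numbers of queries that deterministic, randomized and quantum learners need to identify $c$. Servedio and Gortler (2004) asked how much smaller $Q$ can be than $D$ and $R$. Their work and that of Arunachalam et al. (2021) give

$$D=O(Q^2\log|C|),\qquad R=O\!\left(\frac{Q^2\log|C|}{\log(Q+1)}\right).\tag{1}$$

Atıcı and Servedio (2005) conjectured that $R=O(Q^2+Q\log|X|)$. Arunachalam, Gilani and Mande (2026) refuted this, using classes of unbounded VC dimension.

In learning from examples, the cardinality term $\log|C|$ can be replaced by the VC dimension $d$. This step is what makes the theory apply to thresholds, halfspaces and neural networks. We ask whether it can be taken in (1). Sauer's lemma only replaces $\log|C|$ by $d\log|X|$, which does not give the conjectured bound even for constant $d$. To our knowledge, no bound on $R$ in terms of $d$ and $Q$ alone has been proved.

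A natural plan is to learn a hypothesis $h$ classically and run the quantum algorithm on $h$ in place of $c$. The difficulty is choosing the distribution under which $h$ should be accurate. A distribution fixed in advance will not do. For example, a binary search for a threshold soon puts all of its queries in an exponentially small interval. The relevant distribution is that of the algorithm's queries when it is run on $c$, and a classical learner cannot perform that run.

Our first contribution is a reduction that trains on the query distributions of approximate runs, which cost no labels to compute. Training one hypothesis per quantum query gives $R=O(dQ^3)$. Our second and main contribution is a recursive reduction that shares hypotheses across blocks of queries and uses them to correct the approximate run. It gives

$$R=O(dQ^2),\qquad D=O(dQ^2\log(Q+1)).\tag{2}$$

These bounds hold for every function of the target, and the class and the domain may be infinite. Our third contribution is a pair of constructions showing that (2) is optimal. It follows that a class is PAC learnable if and only if the quantum advantage on its subclasses is uniformly at most quadratic.

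## 2 Related Work

The bounds (1) imply $D=O(Q^3\log|X|)$ and $R=O(Q^3\log|X|/\log(Q+1))$. Arunachalam, Gilani and Mande (2026) show that both are attained, which settles the relation in terms of the domain size. They also refine the randomized bound through a fractional teaching dimension, retaining the factor $\log|C|$. For Boolean functions of the target, Aaronson and Ben-David (2016) prove $R=O(Q^2\log 2s)$, where $s$ is the size of the smaller of the two preimages. They also prove $D=O(Q^2\log^2|C|)$. Montanaro (2010) treats nonadaptive quantum learners, again with a factor $\log|C|$.

The bounds (1) measure progress by the size or entropy of the set of remaining candidates, and this can be wasteful. Consider the product of thresholds on $2^q$ points with singletons on $q^2$ further points. Here $d=2$, $Q=\Theta(q)$ and $R=\Theta(q^2)$, in agreement with (2), while (1) gives $O(q^3/\log q)$. On very small classes (1) is the better bound. Section 4.3 shows that our reduction yields it too.

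For quantum *examples*, the VC dimension is known to determine the sample complexity (Arunachalam and de Wolf, 2018). That result concerns one task, whereas ours compares the costs of every task on the class.

Our proof uses techniques from three areas. The effect of changing an oracle is bounded by the hybrid argument of Bennett et al. (1997). The choice of training distributions comes from imitation learning. Section 4.1 adapts the forward training of Ross and Bagnell (2010). Section 4.2 uses the step of Judah, Fern and Dietterich (2012) that calls an i.i.d. learner on the time-averaged state distribution of the previous iterate. Finally, correcting an approximate solution by solving for its residual is iterative refinement (Wilkinson, 1963), which is combined with blocks of time steps in the parareal method (Lions et al., 2001). In our setting the residual is itself unknown and must be learned, and the recursion is arranged to minimize the number of labels.

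## 3 Problem Setup and Background

Let $X$ be finite or countable, and let $C\subseteq\{0,1\}^X$ have VC dimension $d\ge1$. Logarithms are to base 2.

Quantum states lie in $\mathcal H=\ell^2(X)\otimes\mathbb C^2\otimes\mathcal W$, where $\mathcal W$ is a separable workspace. Every $h:X\to\{0,1\}$ defines a unitary $O_h|x,b,w\rangle=|x,b\oplus h(x),w\rangle$. We write $P_S$ for the projection onto the states with $x\in S$. A *$T$-query quantum algorithm* consists of a unit vector $\psi_0$, unitaries $U_1,\dots,U_T$ and a final measurement. On target $c$ its states are

$$\psi_t=U_tO_c\psi_{t-1},\qquad t=1,\dots,T.$$

Randomness and intermediate measurements can be put in this form in the standard way.

A *function task* is a map $f$ from a subclass of $C$ to a countable set of answers. We write $D(f)$, $R(f)$ and $Q(f)$ for the worst-case numbers of queries needed to output $f(c)$. Randomized and quantum algorithms must succeed with probability at least $2/3$. Exact learning of a finite class is the task $f(c)=c$, and we then write $D(C)$, $R(C)$ and $Q(C)$. As in (1), only queries are counted. In particular, a classical algorithm may compute freely with vectors in $\mathcal H$.

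A *learner* $L(\epsilon,\mu)$ receives an accuracy $\epsilon\le1/2$ and a distribution $\mu$ on $X$. It makes at most $N(\epsilon)$ classical queries and returns $h:X\to\{0,1\}$ with $\mathbb E\,\mu(h\ne c)\le\epsilon$, for every $c\in C$. Each call uses fresh randomness. We use two standard learners.

- **Randomized.** Given $n$ i.i.d. labeled points, the one-inclusion graph predictor has expected error at most $2d/(n+1)$ (Haussler et al., 1994). Hence $N(\epsilon)\le2d/\epsilon$.
- **Deterministic.** For a set family of VC dimension $O(d)$, some set of $O((d/\epsilon)\log(1/\epsilon))$ points meets every member of $\mu$-measure greater than $\epsilon$ (Haussler and Welzl, 1987; Blumer et al., 1989). By Sauer's lemma, the sets $\{x:c(x)\ne c'(x)\}$ with $c,c'\in C$ form such a family. Querying these points and returning any consistent concept gives $N(\epsilon)=O((d/\epsilon)\log(1/\epsilon))$.

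For $v_1,\dots,v_n\in\mathcal H$, define their *query distribution* by

$$\mu[v_1,\dots,v_n](x)=\frac{\sum_i\|P_{\{x\}}v_i\|^2}{\sum_i\|v_i\|^2}.$$

If all the vectors vanish, any distribution may be used. The following form of the hybrid argument connects learning to simulation.

**Lemma 1.** *Let $v_1,\dots,v_n$ have norm at most $\rho$, let $0<\beta\le1$, and let $h=L\big((\beta/2n)^2,\mu[v_1,\dots,v_n]\big)$. Then*
$$\mathbb E\sum_{i=1}^n\|(O_c-O_h)v_i\|\le\beta\rho .$$

*Proof.* Write $\mu$ for the query distribution and let $\Delta=\{x:h(x)\ne c(x)\}$. The operator $O_c-O_h$ equals $(O_c-O_h)P_\Delta$ and has norm at most 2. By Cauchy–Schwarz,

$$\sum_i\|(O_c-O_h)v_i\|\le2\sqrt n\Big(\sum_i\|P_\Delta v_i\|^2\Big)^{1/2}\le2n\rho\sqrt{\mu(\Delta)}.$$

Jensen's inequality gives $\mathbb E\sqrt{\mu(\Delta)}\le\beta/2n$. □

## 4 Reductions for Quantum Membership Queries

We give two reductions from approximating $\psi_T$ to learning, and then derive the bounds on query complexity.

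### 4.1 One Hypothesis per Query

The first reduction replaces the queries in order. Fix $0<\alpha\le1$, set $\phi_0=\psi_0$, and for $t=1,\dots,T$ let

$$h_t=L\big((\alpha/2T)^2,\mu[\phi_{t-1}]\big),\qquad \phi_t=U_tO_{h_t}\phi_{t-1}.$$

The distribution $\mu[\phi_{t-1}]$ depends only on earlier hypotheses, so it is available without further labels.

**Proposition 1.** *This procedure makes at most $T\cdot N(\alpha^2/4T^2)$ queries, and $\mathbb E\|\phi_T-\psi_T\|\le\alpha$.*

*Proof.* We have
$$\phi_t-\psi_t=U_tO_c(\phi_{t-1}-\psi_{t-1})+U_t(O_{h_t}-O_c)\phi_{t-1}.$$
The first term has norm $\|\phi_{t-1}-\psi_{t-1}\|$. By Lemma 1, the second has expected norm at most $\alpha/T$. Summing over $t$ gives the claim. □

For constant $\alpha$ the cost is $O(dT^3)$, which is already free of $|C|$ and $|X|$. Moreover, a quantum computer can sample $\mu[\phi_{t-1}]$ by running the algorithm with $h_1,\dots,h_{t-1}$ and measuring $x$. So if the algorithm is efficient and $C$ has an efficient PAC learner, superposition queries can be replaced by classical ones in quantum polynomial time.

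### 4.2 Shared Hypotheses

The procedure above pays for accuracy $1/T^2$ on $T$ separate occasions. By Lemma 1, one hypothesis of that accuracy would serve all $T$ steps if we knew $\mu[\psi_0,\dots,\psi_{T-1}]$. It is tempting to train on an approximate run and then rerun the algorithm with the new hypothesis. But if the approximate states are off by $\eta$, the hypothesis may be wrong on the part of the state that they miss. The resulting error bound is of order $T\eta$, which is worse than the one we started with.

We instead use the shared hypothesis only to estimate the residual of the approximate run. This needs accuracy only on vectors that we already hold. Propagating the residual forward is then another instance of the simulation problem. By linearity, that instance needs only constant *relative* accuracy, and it can be solved with shorter blocks. The outcome is the following theorem.

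**Theorem 1.** *Let $L$ be a learner for $C$. Consider a $T$-query quantum algorithm with $T\ge1$, and put $k=\lceil\log_4T\rceil$. There is a classical algorithm that, for every $c\in C$, outputs a vector $z_T$ with*
$$\mathbb E\|z_T-\psi_T\|\le1/40 .$$
*It accesses $c$ only through $8^{k-j}$ calls to $L$ with accuracy $\epsilon_j=(200\cdot4^j)^{-2}$, for each $j=0,\dots,k$. It is deterministic if $L$ is.*

With $N(\epsilon)\le2d/\epsilon$, the number of queries is

$$\sum_{j=0}^k8^{k-j}N(\epsilon_j)=O(d\,16^k)\sum_{j=0}^k2^{-(k-j)}=O(dT^2).\tag{3}$$

Up to a constant factor, this is what a single call would cost if the true query distribution were known.

For the proof we generalize the problem so that it includes the propagation of residuals. A *block* of length $n$ is a set of time steps $a+1,\dots,a+n$. We put $U_t=I$ for $t>T$. An *input* for the block is a starting vector $v\in\mathcal H$ together with source vectors $r=(r_{a+1},\dots,r_{a+n})$. Its *size* is

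$$M=\|v\|+\|r\|_1,\qquad\text{where }\|r\|_1=\sum_t\|r_t\|.$$

A *candidate* is a sequence $z=(z_a,\dots,z_{a+n})$ with $z_a=v$. Its *residual* $e$ is given by

$$e_t=r_t+U_tO_cz_{t-1}-z_t,\qquad t=a+1,\dots,a+n.$$

None of these vectors need be normalized. A *$\gamma$-solver for length $n$* is a classical procedure that, for every block of length $n$, every input and every $c\in C$, returns a candidate with $\mathbb E\|e\|_1\le\gamma M$.

We need three lemmas. The first shows that the residual controls the candidate.

**Lemma 2.** *Every candidate satisfies $\max_t\|z_t\|\le M+\|e\|_1$. If $a=0$, $v=\psi_0$, $r=0$ and $n\ge T$, then $\|z_T-\psi_T\|\le\|e\|_1$.*

*Proof.* We have $z_t=U_tO_cz_{t-1}+r_t-e_t$. Since $U_tO_c$ is unitary, $\|z_t\|\le\|z_{t-1}\|+\|r_t\|+\|e_t\|$. In the second case, $z_t-\psi_t=U_tO_c(z_{t-1}-\psi_{t-1})-e_t$. Both claims follow by induction on $t$. □

The next lemma lengthens a solver at some loss of accuracy.

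**Lemma 3.** *Four calls to an $\eta$-solver for length $n$ yield a $\big((1+\eta)^4-1\big)$-solver for length $4n$.*

*Proof.* Split the block into four sub-blocks and solve them in order. Each call receives the sources of its own sub-block. The first starts from $v$, and each later call starts from the last vector of the previous one. Consecutive candidates share an endpoint, so the residual of the combined candidate is the concatenation of the four residuals.

Let $E_i$ be the sum of $\|e_t\|$ over the first $i$ sub-blocks, with $E_0=0$. Apply Lemma 2 to the first $i-1$ sub-blocks and add the norms of the sources in sub-block $i$. This shows that the input of call $i$ has size at most $M+E_{i-1}$. Therefore

$$\mathbb E[M+E_i\mid\text{first }i-1\text{ calls}]\le(1+\eta)(M+E_{i-1}),$$

and so $M+\mathbb E E_4\le(1+\eta)^4M$. □

The last lemma restores the accuracy.

**Lemma 4.** *Let $z$ be a candidate with residual $e$, for an input of size $M$ on a block of length $n$. Let $0<\beta\le1$. One call to $L$ with accuracy $(\beta/2n)^2$ and one call to a $\gamma$-solver for length $n$ produce a candidate $z^+$ for the same input whose residual satisfies*
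$$\mathbb E\|e^+\|_1\le\gamma\|e\|_1+\beta(1+\gamma)(M+\|e\|_1).$$

*Proof.* Let $h=L\big((\beta/2n)^2,\mu[z_a,\dots,z_{a+n-1}]\big)$, and compute the estimated residual

$$\hat e_t=r_t+U_tO_hz_{t-1}-z_t .$$

Then $e_t-\hat e_t=U_t(O_c-O_h)z_{t-1}$, so Lemmas 1 and 2 give

$$\mathbb E\|e-\hat e\|_1\le\beta(M+\|e\|_1).\tag{4}$$

Run the solver on the same block with starting vector $0$ and sources $\hat e$. It returns $w$ with $w_a=0$ and residual $e'_t=\hat e_t+U_tO_cw_{t-1}-w_t$, where

$$\mathbb E\big[\|e'\|_1\mid h\big]\le\gamma\|\hat e\|_1\le\gamma\|e\|_1+\gamma\|e-\hat e\|_1 .$$

Set $z^+=z+w$. Then $z^+_a=v$, and by linearity

$$e^+_t=e_t+U_tO_cw_{t-1}-w_t=(e_t-\hat e_t)+e'_t .$$

Hence $\mathbb E\|e^+\|_1\le\gamma\|e\|_1+(1+\gamma)\,\mathbb E\|e-\hat e\|_1$, and (4) gives the claim. □

Alternating Lemmas 3 and 4 proves the theorem.

*Proof of Theorem 1.* We construct a $\frac1{40}$-solver $S_j$ for length $4^j$ by induction on $j$.

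The solver $S_0$ learns $h=L(\epsilon_0,\mu[v])$ and sets $z_{a+1}=r_{a+1}+U_{a+1}O_hv$. By Lemma 1, its residual has expected norm at most $\|v\|/100\le M/40$.

For $j\ge1$, Lemma 3 turns $S_{j-1}$ into a $\gamma$-solver $S'$ for length $4^j$, with $\gamma=(41/40)^4-1<0.104$. The solver $S_j$ runs $S'$ and then corrects the result by Lemma 4, using $S'$ again and $\beta=1/100$. Averaging the bound of Lemma 4 over the first run gives

$$\mathbb E\|e^+\|_1\le\Big(\gamma^2+\frac{(1+\gamma)^2}{100}\Big)M\le(0.0109+0.0122)M\le\frac M{40}.$$

Thus $S_j$ makes eight calls to $S_{j-1}$ and one call to $L$ with accuracy $\epsilon_j$. Unrolling the recursion gives the stated numbers of calls. Finally, run $S_k$ on the block $1,\dots,4^k$ with $v=\psi_0$ and $r=0$, and apply Lemma 2. □

### 4.3 Query Complexity

We now insert the two learners of Section 3.

**Theorem 2.** *Let $C$ have finite VC dimension $d\ge1$. The following hold with absolute implied constants.*

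*(a) Every function task $f$ satisfies*
$$R(f)=O\big(d\,Q(f)^2\big),\qquad D(f)=O\big(d\,Q(f)^2\log(Q(f)+1)\big).$$

*(b) For every $T$-query quantum algorithm and every $0<\alpha\le1$, there is a randomized algorithm with $O(dT^2/\alpha^2)$ queries whose output distribution is within total variation distance $\alpha$ of the quantum one, on every $c\in C$.*

*Proof.* The case of no quantum queries is trivial. For $z\ne0$, the trace distance between $\psi_T$ and $z/\|z\|$ equals the Euclidean distance from $\psi_T$ to the complex line through $z$. So the final measurement, applied to these two states, gives distributions within total variation distance $\|z-\psi_T\|$. If $z=0$, this bound holds for any output distribution.

For (a), apply Theorem 1 to an optimal quantum algorithm and output the most likely answer under $z_T/\|z_T\|$. If $\|z_T-\psi_T\|<1/6$, the correct answer has probability greater than $1/2$ and is returned. With the randomized learner, Markov's inequality bounds the failure probability by $6/40$, and the cost is given by (3). With the deterministic learner there is no failure, and each term of (3) grows by a factor $O(\log(1/\epsilon_k))=O(\log(T+1))$.

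For (b), start from the candidate returned by $S_k$, for which $M=1$. For $i=0,\dots,s-1$, where $s=\lceil\log(1/\alpha)\rceil$, apply Lemma 4 with the solver $S_k$ and $\beta=2^{-i}/100$. Let $\rho_i$ be the expected value of $\|e\|_1$ after $i$ corrections. Then $\rho_0\le1/40$, and $\rho_i\le2^{-i}/40$ implies

$$\rho_{i+1}\le2^{-i}\Big(\frac1{1600}+\frac{(41/40)^2}{100}\Big)\le\frac{2^{-(i+1)}}{40}.$$

By Lemma 2, the final candidate has $\mathbb E\|z_T-\psi_T\|\le\alpha$. Sample the output from the measurement distribution of $z_T/\|z_T\|$. The total variation bound follows by convexity. The cost is $(s+1)\,O(dT^2)+\sum_{i<s}O(4^idT^2)=O(dT^2/\alpha^2)$. □

Part (b) covers tasks with many acceptable answers. For example, in pool-based active learning we may take $X$ to be the pool. A quantum active learner with $T$ label queries then has a classical counterpart with $O(dT^2/\alpha^2)$ label queries and success probability lower by at most $\alpha$, whatever the size of the pool.

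Other choices of $L$ recover (1) for finite $X$. For the deterministic bound, a union bound over the $|C|^2$ disagreement sets gives $N(\epsilon)=O(\log|C|/\epsilon)$.

For the randomized bound we use the entropy argument of Arunachalam et al. (2021). Given a prior on $C$, keep querying a point whose less likely label has posterior probability above $\epsilon/2$. When none is left, return the pointwise posterior majority. The expected error is at most $\epsilon/2$. The expected number of queries is at most $n=\log|C|/H(\epsilon/2)$, where $H$ is the binary entropy. Now apply the minimax theorem to the loss $2\cdot\text{error}/\epsilon+\text{queries}/n$. This gives a learner with expected error at most $\epsilon$ and expected cost at most $2n$ on every target. The algorithm of Theorem 1 then has expected cost $O(T^2\log|C|/\log(T+1))$, and it can be truncated by Markov's inequality.

## 5 Optimality of the Reduction

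The bounds of Theorem 2(a) cannot be improved, even for exact learning.

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that the following hold for all integers $d,q\ge1$.*

*(a) Some finite class $C$ of VC dimension at most $d$ has $Q(C)\le q$ and $R(C)\ge\kappa dq^2$.*

*(b) If $d\ge14$, some finite class $C$ of VC dimension at most $d$ has $Q(C)\le q$ and $D(C)\ge\kappa dq^2\log(q+1)$.*

Both constructions hide the values of a linear function inside search problems and recover the function by Fourier sampling. Arunachalam, Gilani and Mande (2026) also hide function values as marked addresses. The extra logarithm in (b) comes from a random construction of the kind used for $\epsilon$-net lower bounds (Komlós et al., 1992).

We recall the standard analysis of the Grover iteration $G$ (Grover, 1996; Boyer et al., 1998). Each of $G$ and $G^{-1}$ costs one query. Let $u$ be the uniform superposition over a finite set in which a fraction $\sin^2\theta$ of the elements is marked, with $0\le\theta<\pi/2$. Then $\langle u,G^ju\rangle=\cos(2j\theta)$, and $G^ju$ has total squared amplitude $\sin^2((2j+1)\theta)$ on the marked elements.

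*Proof.* Parities on $d$ bits have VC dimension $d$ and $Q=1$ (Bernstein and Vazirani, 1997). They have $R\ge d$, because a decision tree of depth $d-1$ identifies at most half of them. After adjusting $\kappa$, we may therefore assume that $q$ exceeds a large absolute constant.

**(a)** Choose a prime $p$ with $q^2/16\le p\le q^2/4$. Let $X=\mathbb F_p^d\times\mathbb F_p$, and for $a\in\mathbb F_p^d$ let

$$c_a(x,y)=\mathbf 1[a\cdot x=y].$$

*VC dimension.* Among any $d+1$ points $(x_i,y_i)$, some $x_i$ is a linear combination of the other $x_j$. All concepts that label the other $d$ points 1 have the same value of $a\cdot x_i$, and hence the same label at the $i$th point. So the points are not shattered.

*Quantum learner.* For each $x$, exactly one $y$ is marked. Let $\sin^2\theta=1/p$ and $j=\lfloor\pi/4\theta\rfloor$. Then $|(2j+1)\theta-\pi/2|\le\theta$, so $G^ju$ has squared amplitude at least $1-1/p$ on $y=a\cdot x$. Let $\omega=\exp(2\pi\mathrm i/p)$ and $Z|y\rangle=\omega^y|y\rangle$. It follows that

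$$\big|\langle u,G^{-j}ZG^ju\rangle-\omega^{a\cdot x}\big|\le2/p .$$

Apply $G^{-j}ZG^j$ to $u$ with $x$ in uniform superposition, and then apply the inverse Fourier transform to $x$. The amplitude of $|a\rangle\otimes u$ has modulus at least $1-2/p$. So measuring returns $a$ with probability at least $2/3$, using $2j\le2\sqrt p\le q$ queries.

*Randomized lower bound.* Fix a decision tree of depth $n$. Call a step *new* if its answer is 1 and its $x$ lies outside the span of the $x$'s previously answered 1. Each run has at most $d$ new steps.

The set of times of the new steps determines the transcript. Indeed, at any other step either $x$ lies in that span, so that the answer follows from earlier answers, or the answer is 0. Thus the tree identifies at most $\sum_{i\le d}\binom ni$ concepts.

By averaging over a uniform $a$, a randomized learner with $n$ queries yields a tree that identifies at least $\frac23p^d$ concepts. This is impossible for $n<d$, since the sum is then at most $2^d$. For $n\ge d$ it requires $(en/d)^d\ge\frac23p^d$. Hence $n\ge2dp/(3e)=\Omega(dq^2)$.

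**(b)** Let $\ell=\lfloor(d-2)/3\rfloor\ge4$. Let $m$ be the largest power of two not exceeding $q^2/4$. We may assume $m\ge2^{11}$. Put

$$k=\ell\log m,\qquad K=2^k=m^\ell,\qquad X=\mathbb F_2^k\times\{1,\dots,mK\}.$$

Then $|X|=m^{2\ell+1}\le2^{3k}$. Independently for all $a,x\in\mathbb F_2^k$, choose a set $S_{a,x}$ as follows. It is empty if $a\cdot x=0$, and otherwise it is a uniformly random $K$-element subset of $\{1,\dots,mK\}$. Define $c_a(x,y)=\mathbf 1[y\in S_{a,x}]$. Distinct values of $a$ give distinct concepts.

*Quantum learner.* Let $\sin^2\theta=1/m$, and let $j$ be the integer nearest to $\pi/2\theta$, so that $|2j\theta-\pi|\le\theta$. Then $\langle u,G^ju\rangle$ equals 1 if $a\cdot x=0$, and it is at most $-\cos\theta$ if $a\cdot x=1$. Apply $G^j$ to $u$ with $x$ in uniform superposition, and then apply the Hadamard transform to $x$. The amplitude of $|a\rangle\otimes u$ is at least $\cos\theta$. For every choice of the sets, this identifies $a$ with probability at least $1-1/m$, using $j\le2\sqrt m\le q$ queries.

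*VC dimension.* Let $s=3\ell+3$. If $s$ points are shattered, there are distinct $a_1,\dots,a_s$ such that $c_{a_i}$ is 1 on all of them except the $i$th. A given concept is 1 on $s-1$ given points with probability at most $m^{-(s-1)}$, and distinct concepts are independent. So the probability that some $s$ points are shattered is at most

$$(|X|\,2^k)^s\,m^{-s(s-1)}=m^{-s}<\tfrac12 .$$

Outside this event, the VC dimension is at most $3\ell+2\le d$.

*Deterministic lower bound.* Let $n=mk/8$, which is at most $mK/2$. Fix $a$ and a sequence of $n$ points, and reveal their labels in order. Given that the previous labels are 0, the next is 1 with probability at most $K/(mK-n)\le2/m$. Since $1-t\ge4^{-t}$ on $[0,1/2]$, all $n$ labels are 0 with probability at least

$$(1-2/m)^n\ge2^{-4n/m}=2^{-k/2}.$$

Split the $2^k$ indices into two equal halves. A given half has no concept vanishing on the sequence with probability at most $\exp(-2^{k/2-1})$. The probability that this happens for some half and some sequence is at most

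$$2|X|^n\exp(-2^{k/2-1})\le2\exp\big(0.26\,mk^2-0.5\cdot2^{k/2}\big)<\tfrac12 .$$

The last step uses $m\le2^{k/4}$ and $k^2\le2^{k/4}$, which hold because $\ell\ge4$ and $k\ge44$.

Some choice of the sets avoids both bad events. For that class, answering 0 to any $n$ queries leaves at least two consistent concepts. Hence $D(C)>n=m\ell\log m/8=\Omega(dq^2\log(q+1))$. □

The two theorems determine how far the Atıcı–Servedio conjecture fails in each dimension.

**Corollary 1.** *Let $A_d$ be the least constant such that $R(C)\le A_d\,\big(Q(C)^2+Q(C)\log|X|\big)$ for all classes of VC dimension at most $d$ on finite domains. Then $A_d=\Theta(d)$.*

*Proof.* The upper bound is Theorem 2(a). For the lower bound, take the class in Theorem 3(a) with $p\ge d^4$. It has $R(C)=\Omega(dp)$, while $Q(C)^2+Q(C)\log|X|=O(p+d\sqrt p\log p)=O(p)$. □

We also obtain a characterization of finite VC dimension, and hence of PAC learnability.

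**Corollary 2.** *The following are equivalent for a class $C$.*

1. *The VC dimension of $C$ is finite.*
2. *There is a constant $A$ with $R(f)\le A\,Q(f)^2$ for all function tasks $f$.*
3. *There is a function $g$ with $R(C')\le g(Q(C'))$ for all nonempty finite $C'\subseteq C$.*

*Proof.* Theorem 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose the VC dimension is infinite. For any $k\ge1$, identify a shattered set of size $2^k$ with $\mathbb F_2^k$, and let $C'$ contain one concept extending each parity. Then $Q(C')=1$, while $R(C')\ge k$ because $|C'|=2^k$. So condition 3 fails. □

## 6 Summary

We reduced the classical simulation of quantum membership queries to i.i.d. learning. The reduction learns the residuals of its own approximate runs and corrects them recursively. On classes of VC dimension $d$, the worst-case classical cost of a function task solvable with $Q$ quantum queries is $\Theta(dQ^2)$ with randomness. Without randomness it is $\Theta(dQ^2\log(Q+1))$ for $d\ge14$.

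Two questions remain. We have not determined the smallest $d$ for which the deterministic logarithm is needed. Also, the optimal reduction is efficient only in queries, and we do not know whether it can be run in quantum polynomial time as the cubic one can.

## References

S. Aaronson and S. Ben-David. Sculpting quantum speedups. In *CCC*, 2016.

D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

S. Arunachalam, S. Chakraborty, T. Lee, M. Paraashar, and R. de Wolf. Two new results about quantum exact learning. *Quantum*, 2021.

S. Arunachalam, A. S. Gilani, and N. S. Mande. Optimal quantum-classical separations for exact learning. arXiv:2609.38073, 2026.

S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. *JMLR*, 2018.

A. Atıcı and R. A. Servedio. Improved bounds on quantum learning algorithms. *Quantum Information Processing*, 2005.

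C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.

E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM J. Comput.*, 1997.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

M. Boyer, G. Brassard, P. Høyer, and A. Tapp. Tight bounds on quantum searching. *Fortschritte der Physik*, 1998.

L. K. Grover. A fast quantum mechanical algorithm for database search. In *STOC*, 1996.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

K. Judah, A. Fern, and T. G. Dietterich. Active imitation learning via reduction to i.i.d. active learning. In *UAI*, 2012.

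J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete Comput. Geom.*, 1992.

J.-L. Lions, Y. Maday, and G. Turinici. Résolution d'EDP par un schéma en temps «pararéel». *C. R. Acad. Sci. Paris, Série I*, 2001.

A. Montanaro. Nonadaptive quantum query complexity. *Information Processing Letters*, 2010.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. In *AISTATS*, 2010.

R. A. Servedio and S. J. Gortler. Equivalences and separations between quantum and classical learnability. *SIAM J. Comput.*, 2004.

J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.
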